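\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}

\title{Partitioned likelihood on deep trees: inconsistency with bounded branch lengths and lower bounds on locus length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully partitioned maximum likelihood fits one tree topology to many loci, with separate and unrestricted branch lengths for each locus. Roch, Nute and Warnow showed that, for every locus length $L$, it is misled by some four-taxon tree. The branch lengths of that tree degenerate as $L$ grows, so their result leaves room for the hope that one locus length is enough for all trees whose branch lengths lie in a fixed range $[f,g]$. We show that this is false under the two-state symmetric (CFN) model, even when all loci evolve on the same model tree. If $g>2f$ and $g$ exceeds the Kesten--Stigum threshold, about $0.173$ substitutions per site, then for every sufficiently large $L$ the method is positively misleading on some such tree, and consistency on all such trees with at most $n$ taxa requires $\Omega(\log n)$ sites per locus. When $g$ exceeds a large absolute constant ($75$ in our proof), we obtain a polynomial bound, using trees whose branches all have the same length. In that regime the worst-case locus length needed is $n^{8g/\log 2+O(1)}$, where the $O(1)$ term is bounded independently of $g$. Up to that term, this is enough to recover the whole tree from a single locus.
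\end{abstract}

\section*{Introduction}

In a fully partitioned likelihood analysis, the loci share a tree topology but each has its own branch lengths. The number of parameters then grows with the number of loci, and it has been known since Neyman and Scott \cite{NS} that maximum likelihood (ML) can be inconsistent in such circumstances. On any one model tree the difficulty disappears once the loci are long enough. The question studied here is how long they have to be.

With one site per locus and a symmetric substitution model, partitioned ML coincides with parsimony \cite{TS}. It therefore fails in the Felsenstein zone \cite{Fel} and on a variety of larger trees \cite{Kim}, and weak constraints on the fitted branch lengths do not repair it \cite{Steel}. Roch, Nute and Warnow \cite{RNW} extended the failure to every locus length $L$. Their model tree has four taxa, two branches with substitution probability $\rho$ and three with substitution probability $\rho^3$, where $\rho$ is small in terms of $L$. Susko and Roger \cite{SR} have since argued that long-branch biases, which are especially strong in partitioned analyses, arise because some topologies have larger effective model spaces than others. Related effects on small trees are described in \cite{PG}.

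Any four-taxon example in which the loci share a model tree must degenerate as $L$ increases. If the branch lengths are confined to an interval $[f,g]$ and the number of taxa is bounded, then a fixed locus length gives consistency (see Theorem~\ref{thm:upper}). One might therefore regard the inconsistency as a consequence of extreme branch lengths, and expect the required locus length to depend only on $f$ and $g$.

We show that it can also depend on the number of taxa $n$. Our results are for the CFN model, with all loci evolving on one model tree.
\begin{itemize}
\item If $g>2f$ and $g$ is beyond the Kesten--Stigum threshold, then no locus length gives consistency on all trees with branch lengths in $[f,g]$. The interval $[0.08,0.18]$ is an example.
\item If $g$ exceeds a large absolute constant, then the required length grows polynomially in $n$, even if every branch has length exactly $g$. We determine the exponent up to an additive constant that does not depend on $g$.
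\end{itemize}
To our knowledge, these are the first lower bounds on the locus length needed for consistency of partitioned ML that grow with the number of taxa.

Our examples hide information behind deep subtrees, an idea taken from Mossel's lower bounds on sequence length \cite{M03,M04}. Those bounds concern the total amount of data, as do the corresponding upper bounds for ML of Roch and Sly \cite{RSly}. They do not imply inconsistency when the number of loci is unlimited, because any signal, however weak, then accumulates. We have to show that the bias caused by fitting each locus separately is larger than the signal. The main difficulty is that this bias comes from a non-concave optimization over all the branch lengths of a large tree, many of which cannot be estimated from one locus.

\section*{Multi-locus evolution with bounded branch lengths}

A CFN model tree consists of an unrooted binary topology $\T^0$ and a length $\lambda_e>0$ for each edge. We write the states as $\pm1$ and call $\phi_e=e^{-2\lambda_e}$ the \emph{parameter} of $e$. At each site, the state of one vertex is uniform, and the state changes along each edge $e$ independently with probability $(1-\phi_e)/2$. A locus $\chi$ records the leaf states at $L$ independent sites. We observe $m$ independent loci $\chi_1,\dots,\chi_m$. Logarithms are natural unless a base is shown.

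A \emph{fit} $\Phi$ of a topology $\T$ assigns a parameter in $[0,1]$ to each edge. Let $\ell(\T,\Phi,\chi)$ be the log-likelihood of a locus, and define its \emph{score} by
\[
S(\T,\chi)=\max_\Phi\ \ell(\T,\Phi,\chi).
\]
Partitioned ML returns a binary topology maximizing $\sum_{i\le m}S(\T,\chi_i)$. As in \cite{RNW}, the fitted branch lengths are unrestricted; the bounds $f$ and $g$ below apply to the true tree. We call the method \emph{consistent} at length $L$ if, almost surely, $\T^0$ is the only maximizer for all large $m$. We call it \emph{positively misleading} if, almost surely, $\T^0$ is not a maximizer for all large $m$.

\paragraph{Inconsistency beyond the Kesten--Stigum threshold}
The threshold is the length $\lambda_{\rm KS}=\frac14\log2\approx0.173$, at which $2\phi^2=1$.

\begin{thm}[Inconsistency with bounded branch lengths]\label{thm:ks}
Let $0<2f<g$ and $g>\lambda_{\rm KS}$. There are constants $L_0$ and $C$, depending only on $f$ and $g$, with the following property. For every $L\ge L_0$, there is a CFN model tree with at most $e^{CL}$ leaves and all branch lengths in $[f,g]$ on which partitioned ML is positively misleading at length $L$.
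\end{thm}

\paragraph{A polynomial lower bound with equal branch lengths}
For longer branches, trees of polynomial size suffice, and no variation in branch length is needed.

\begin{thm}[Inconsistency with equal branch lengths]\label{thm:poly}
Let $\lambda\ge75$. For every $L$ that is large enough in terms of $\lambda$, there is a CFN model tree, all of whose branches have length $\lambda$, on which partitioned ML is positively misleading at length $L$, and whose number of leaves $n$ satisfies
\[
L\ge(n/16)^{8\lambda/\log2-360}.
\]
\end{thm}
\noindent We have not tried to optimize the constants $75$ and $360$. The coefficient $8/\log2$ is best possible, by the next result.

\paragraph{An upper bound with the same leading exponent}

\begin{thm}[Sufficient locus length]\label{thm:upper}
Let $0<f\le g$. There is a constant $C$, depending only on $f$ and $g$, such that partitioned ML is consistent on every CFN model tree with $n\ge4$ leaves and branch lengths in $[f,g]$ whenever
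\[
L\ge C\,n^{8g/\log2+1}\log n .
\]
At such lengths, ML on a single locus returns the true topology with probability at least $1-n^{-n}$.
\end{thm}

Let $L^*(n)$ be the least integer such that partitioned ML is consistent at every length $L\ge L^*(n)$ on every CFN model tree with at most $n$ leaves and branch lengths in $[f,g]$. The three theorems immediately give the following.

\begin{cor}[Required locus length]
Fix $0<f\le g$ and let $n\to\infty$. If $g>\max(2f,\lambda_{\rm KS})$, then $L^*(n)=\Omega(\log n)$. If $g\ge75$, then
\[
\Omega\big(n^{8g/\log2-360}\big)\le L^*(n)\le O\big(n^{8g/\log2+1}\log n\big).
\]
\end{cor}

\noindent The examples in Theorems~\ref{thm:ks} and~\ref{thm:poly} remain positively misleading under the multispecies coalescent (MSC), provided the populations are small enough in terms of the tree and $L$. All proofs are in the Appendix.

\section*{Theoretical framework}

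For fixed $n$ and $L$, the score takes finitely many finite values. By the strong law of large numbers, partitioned ML is positively misleading if some topology has a larger expected score than $\T^0$. It is consistent if every other topology has a smaller expected score than $\T^0$. We usually omit $\chi$ from the notation.

\paragraph{Setting for analysis}
Both constructions start from a model tree $X$ and a complete rooted binary tree $R$ of height $k$. To \emph{graft} $R$ onto an edge of $X$, we subdivide that edge and join the new vertex to the root of $R$ by a new edge, the \emph{link}. We compare two places at which $R$ can be grafted.

In the first construction, $X$ is the quartet $ab|cd$. Its middle edge has length $g$, and its four pendant edges have a common parameter
\[
\psi\in I=[e^{-2g},e^{-4f}].
\]
The link and the edges of $R$ have length $g$. Grafting at the midpoint of the pendant edge of $a$ gives a model tree with topology $\T^{\rm p}$. Grafting at the midpoint of the middle edge gives one with topology $\T^{\rm m}$. Both have all their branch lengths in $[f,g]$.

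In the second construction, $B_1,B_2,B_3,R$ are complete binary trees of heights $h$, $h$, $h+j$ and $k=h+5j$. They are arranged around one edge as $\T^0=B_1B_2|B_3R$, and every edge of $\T^0$ has length $\lambda$. The competing topology is $\T^*=B_1R|B_2B_3$. Here $X$ consists of a vertex $o$ joined to the roots of $B_1,B_2,B_3$ by \emph{stems} of lengths $\lambda,\lambda,2\lambda$. Thus $R$ is grafted onto the stem of $B_3$ in $\T^0$ and onto the stem of $B_1$ in $\T^*$.

\paragraph{Basic claims}
Theorems~\ref{thm:ks} and~\ref{thm:poly} follow from the next two claims, respectively.

\begin{claim}[First construction]\label{cl:ks}
Let $0<2f<g$ and $g>\lambda_{\rm KS}$. For all large $L$, there are $k=O(L)$ and $\psi\in I$ such that, under one of the two model trees, the topology of the other has a strictly larger expected score than the true topology.
\end{claim}

\begin{claim}[Second construction]\label{cl:poly}
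Let $\lambda\ge75$. For all large $L$, there are $h$ and $j$ such that $\E S(\T^*)>\E S(\T^0)$ and the number of leaves satisfies $L\ge(n/16)^{8\lambda/\log2-360}$.
\end{claim}

\paragraph{Analysis of the first construction}
Beyond the threshold, the dependence between the data on $X$ and the data on $R$ decays exponentially in $k$. The two model trees thus generate almost the same loci, and the method can succeed on both only if their expected scores are almost tied. We exclude a tie as follows.
\begin{enumerate}
\item[(a)] Whatever the data on $R$, there is a sequence that gains at least $1/(16Lk)$ in log-likelihood from being linked to the root of $R$. This bound decays only polynomially in $k$.
\item[(b)] If all sequences gain about the same amount, then $\T^{\rm p}$ is favored, because it can link $R$ to an observed sequence.
\item[(c)] If the gain varies between sequences, then $\T^{\rm m}$ is favored at $\psi=1$, because it can choose between two sequences.
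\item[(d)] The value $\psi=1$ is not in $I$. However, the expected score difference is a polynomial in $\psi$ of degree at most $4L$, whatever $k$ is. A near tie throughout $I$ would force a near tie at $\psi=1$.
\end{enumerate}

\paragraph{Analysis of the second construction}
We choose the heights so that one locus determines the branch lengths of $X$ accurately but cannot detect the dependence between $X$ and $R$. Since $B_3$ is deeper than $B_1$ and $B_2$, every point on its stem offers $R$ essentially the same sequence as $o$ does, up to attenuation. On the stem of $B_1$, the fit can also change the relative weights of $B_1$ and $B_2$. We show, by exchanging the data of $B_1$ and $B_2$ site by site, that this freedom is worth at least a fixed negative power of $n$. For large $\lambda$, this exceeds the true signal.

\section*{Discussion}

In our examples the loci are identically distributed and the model contains the truth. Unpartitioned ML is consistent on the same data at every locus length \cite{Chang}, although it can fail under the MSC \cite{RSteel}. The lower bounds therefore measure a cost of partitioning itself.

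The cause is not a disparity between individual branches, since there is none in Theorem~\ref{thm:poly}. A deep subtree transmits very little true signal to its root, but a fit can shorten a path inside it and so expose sequences that happen to resemble the rest of the tree. The topology that offers more such opportunities is rewarded on average. This agrees with the explanation in \cite{SR}, with deep subtrees in the role of long branches.

The results have limits. Theorem~\ref{thm:ks} applies to moderate branch lengths, but its trees are exponentially large, and the proof does not say which of the two is the misleading one. Theorem~\ref{thm:poly} has explicit trees of polynomial size, but its branch lengths are far outside the biological range; its purpose is to identify the growth of the exponent. In both cases we show that a neighboring topology beats the true one, without identifying the overall maximizer. We have not treated other substitution models, trees obeying a molecular clock, fits constrained to $[f,g]$, or summary methods.

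\section*{Conclusion}

The inconsistency found in \cite{RNW} does not require branch lengths that degenerate with the locus length. Under the CFN model, it occurs at all large locus lengths within any fixed range $[f,g]$ with $g>\max(2f,\lambda_{\rm KS})$. For large $g$, an unlimited supply of loci lowers the exponent of the worst-case locus length by at most an absolute constant, compared with a single locus. We do not know whether a polynomial lower bound holds for every $g>\lambda_{\rm KS}$, and we prove no lower bound below the threshold.

\appendix

\section{Proofs of the main results}

\subsection*{Key lemmas}

Consider a fit of a rooted tree, and let $P(\xi)$ be the probability of the leaf pattern $\xi$ at one site. The \emph{magnetization} $\mu(\xi)$ is the conditional expectation of the root state given $\xi$, set to $0$ if $P(\xi)=0$. It is an odd function of $\xi$. We write $\|\cdot\|_\infty$ for the largest absolute value over all patterns, and $\|\cdot\|_2$ for the Euclidean norm on $\mathbb{R}^L$.

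\begin{lem}[Joining two trees]\label{lem:join}
Take two rooted trees with pattern probabilities $P,P'$ and magnetizations $w,\mu$, and join their roots by an edge with parameter $\sigma$.
\begin{enumerate}
\item[(a)] The pattern $(\xi,\eta)$ has probability $P(\xi)P'(\eta)\big(1+\sigma w(\xi)\mu(\eta)\big)$.
\item[(b)] Let $\P$ be the law of a locus on the joined tree, and let $\Q$ be its law when $\sigma$ is replaced by $0$. If $\epsilon^2:=L\,\E[w^2]\,\E[\mu^2]\le1$, then every function $D$ of the locus satisfies
\[
|\E_\P D-\E_\Q D|\le2\epsilon\,(\E_\Q D^2)^{1/2}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Given the root state $s$, the pattern $\xi$ has probability $P(\xi)(1+sw(\xi))$, and similarly for $\eta$. The root states $(s,s')$ have probability $(1+\sigma ss')/4$. Summing gives (a). Since $w$ has mean zero, (a) gives $\E_\Q(d\P/d\Q-1)^2\le(1+\epsilon^2/L)^L-1\le2\epsilon^2$. Part (b) follows by Cauchy--Schwarz.
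\end{proof}

The \emph{message} from a child to its parent is the magnetization of the child's subtree times the parameter of the edge between them. By Bayes' rule, a vertex that receives the messages $x'$ and $x''$ has magnetization
\[
x'\oplus x''=\frac{x'+x''}{1+x'x''}.
\]
This expression is nondecreasing in each argument, and $x'\oplus0=x'$. Its absolute value is at most $|x'|+|x''|$, and is at least $\max(|x'|,|x''|)$ when $x'x''\ge0$.

\begin{lem}[Size of the magnetization]\label{lem:mag}
Take a fit of a complete binary tree of height $k$, with all parameters less than $1$. Let $\pi$ be the largest product of parameters along a path from the root to a leaf.
\begin{enumerate}
\item[(a)] We have $\pi\le\|\mu\|_\infty\le2^k\pi$, and the maximum is attained at the all-plus pattern. Under any CFN distribution on this tree, $\mu\ge\pi$ with probability at least $2^{-k-1}$.
\item[(b)] If all parameters equal $\phi$ and the pattern is drawn from this fit, then $\E\mu^2\le(2\phi^2)^k$.
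\end{enumerate}
\end{lem}
\begin{proof}
(a) By induction, all messages are odd nondecreasing functions of the leaf states, and $|\mu|$ is at most the sum of the $2^k$ path products. Fix a path with product $\pi$. If its leaf has state $+1$ and the $k$ messages entering the path from the side are nonnegative, then $\mu\ge\pi$. These are $k+1$ increasing events, each of probability at least $1/2$. A CFN distribution is a ferromagnetic Ising measure, so increasing events are positively correlated \cite{FKG}.

(b) This bound is standard \cite{EKPS}; here is a short proof. By Lemma~\ref{lem:join}(a), $\E\mu^2$ is the expectation of $(x'+x'')^2/(1+x'x'')$ for independent messages. Averaging over the sign of $x''$ gives
\[
\frac{x'^2+x''^2-2x'^2x''^2}{1-x'^2x''^2}\le x'^2+x''^2 .
\]
Now use induction on $k$.
\end{proof}

For $L\ge2$, a \emph{grid fit} is a fit with parameters in $\mathbb{G}=\{0,L^{-2},2L^{-2},\dots,1-L^{-2}\}$. A rooted or unrooted binary tree with $n$ leaves has at most $2n$ edges, and hence at most $L^{4n}$ grid fits. Let $r_\Phi(a,b)$ be the correlation of the leaves $a$ and $b$ under $\Phi$, which is the product of the parameters on the path between them. Part (b) of the next lemma is the usual Hellinger argument for likelihood ratios (see, e.g., \cite{WS}).

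\begin{lem}[Rounding and accuracy]\label{lem:acc}
Let $\T$ be a binary tree with $n$ leaves.
\begin{enumerate}
\item[(a)] Rounding a fit down to the grid lowers the log-likelihood of a locus by at most $4n/L$.
\item[(b)] Let $\chi$ come from a CFN model on the same leaves, with correlations $r_0$ and log-likelihood $\ell_0(\chi)$. Put $\Delta(\Phi)=\max_{a,b}|r_\Phi(a,b)-r_0(a,b)|$. For every $\tau>0$, with probability at least $1-e^{-\tau}$, all fits $\Phi$ of $\T$ satisfy
\[
\ell(\T,\Phi,\chi)-\ell_0(\chi)\le-\tfrac14L\Delta(\Phi)^2+12n\log L+2\tau .
\]
\item[(c)] Suppose $\T$ is the true unrooted topology and $|r_\Phi/r_0-1|\le\epsilon\le1/10$ for all pairs of leaves. Then each parameter of $\Phi$ is within a factor $e^{3\epsilon}$ of its true value.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Rounding does not decrease the probability of a change on an edge, and it multiplies the probability of no change by at least $1-L^{-2}$. So the likelihood is multiplied by at least $(1-L^{-2})^{2nL}\ge e^{-4n/L}$.

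(b) The single-site laws $P_\Phi$ and $P_0$ are at total variation distance at least $\Delta/2$. Hence $\sum_\xi\sqrt{P_\Phi(\xi)P_0(\xi)}\le(1-\Delta^2/4)^{1/2}$, and so $\E e^{(\ell-\ell_0)/2}\le e^{-L\Delta^2/8}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\tau}$ all grid fits satisfy $\ell-\ell_0\le-L\Delta^2/4+8n\log L+2\tau$. Rounding changes $\Delta\in[0,1]$ by at most $2n/L^2$. With (a), the bound extends to all fits at an extra cost of $5n/L\le4n\log L$.

(c) For suitable leaves, the squared parameter of a pendant edge is $r(a,b)r(a,c)/r(b,c)$, and that of an internal edge is $r(a,c)r(b,d)/(r(a,b)r(c,d))$. Take logarithms.
\end{proof}

The next lemma describes how a fit can bring the magnetization of a subtree up to the root. Fix the data on $R$, and allow parameters from a set $A$, which is either $[0,1]$ or $\mathbb{G}$. Let $M_v$ be the largest log-likelihood of the data below the vertex $v$. If $v$ has children $v'$ and $v''$, put $\gamma_v=M_v-M_{v'}-M_{v''}$.

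\begin{lem}[Lifting a subtree]\label{lem:lift}
Take an optimal fit of the subtree below $v$, with magnetization $\mu_v$.
\begin{enumerate}
\item[(a)] If $v$ is internal and receives the messages $x_i',x_i''$ at site $i$, then $\gamma_v\le\sum_{i\le L}x_i'x_i''$.
\item[(b)] Some fit of $R$ with parameters in $A$ has magnetization $(\max A)^{{\rm depth}(v)}\mu_v$ and log-likelihood $M_{\rm root}-\sum_u\gamma_u$, where $u$ ranges over the proper ancestors of $v$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:join}(a), $M_v\le M_{v'}+M_{v''}+\sum_i\log(1+x_i'x_i'')$, which gives (a). For (b), give the parameter $\max A$ to the edges on the path from the root to $v$. Give the parameter $0$ to the edges leaving this path above $v$, and fit the subtrees that they cut off optimally. The log-likelihood is $M_v$ plus the optimal values for those subtrees, and the sum of the $\gamma_u$ telescopes.
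\end{proof}

In both constructions, $\xi_i$ and $\eta_i$ denote the patterns at site $i$ on $X$ and on $R$. A fit of a grafted tree consists of a fit $\Psi$ of $X$, a position for the new vertex on its edge, a link parameter $\sigma$, and a fit $\Phi$ of $R$. Let $w$ be the magnetization of $X$ rooted at the new vertex. By Lemma~\ref{lem:join}(a), the log-likelihood is
\begin{equation}\label{eq:split}
\ell(X,\Psi,\xi)+\ell(R,\Phi,\eta)+\sum_{i=1}^L\log\big(1+\sigma w(\xi_i)\mu_\Phi(\eta_i)\big).
\end{equation}
In particular, the score of a grafted tree exceeds $S(X)+S(R)$ by an amount between $0$ and $L\log2$.

\subsection*{Partitioned ML beyond the Kesten--Stigum threshold}

\begin{proof}[Proof of Claim~\ref{cl:ks}]
Put $\psi_0=e^{-2g}<2^{-1/2}$. Define the gains
\[
\Gamma^{\rm p}=S(\T^{\rm p})-S(X)-S(R),\qquad
\Gamma^{\rm m}=S(\T^{\rm m})-S(X)-S(R),
\]
and let $D=\Gamma^{\rm m}-\Gamma^{\rm p}$, so that $|D|\le L$. For $\psi\in[0,1]$, let $\Q_\psi$ be the law under which the data on $X$ and on $R$ are generated independently. The function
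\[
q(\psi)=\E_{\Q_\psi}D
\]
is a polynomial of degree at most $4L$, because the probability of each site pattern on $X$ has degree at most $4$ in $\psi$.

For $y\in\{\pm1\}^L$, let
\[
H(y)=\sup_{\sigma,\Phi}\Big[\ell(R,\Phi,\eta)-S(R)+\sum_i\log\big(1+\sigma y_i\mu_\Phi(\eta_i)\big)\Big]\in[0,L\log2].
\]
This is the gain from linking $R$ to an observed sequence $y$. Put $H^+=\max_yH(y)$ and $\omega=H^+-\min_yH(y)$. These quantities depend only on $\eta$, so $\E\omega$ does not depend on $\psi$.

\medskip\noindent\emph{Step 1: for every $\eta$, $H^+\ge1/(16Lk)$.}
Use Lemma~\ref{lem:lift} with $A=[0,1]$. Follow the leftmost path down from the root of $R$, and stop at the first vertex $v$ that is a leaf or has $\gamma_v>1/(16Lk^2)$. If $v$ is a leaf, then $|\mu_v|=1$. Otherwise some site has $x_i'x_i''>1/(4Lk)^2$, and then $|\mu_v|\ge1/(4Lk)$ at that site. Lift $\mu_v$ to the root, take $\sigma=1$, and let $y$ agree in sign with $\mu_v$ at every site. Then
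\[
H(y)\ge\log\Big(1+\frac1{4Lk}\Big)-\frac{k}{16Lk^2}\ge\frac1{16Lk}.
\]

\medskip\noindent\emph{Step 2: with $\kappa=8^{-4}$, for all $L$ large enough in terms of $g$,}
\begin{equation}\label{eq:inside}
-q(\psi_0)\ge\frac{\kappa}{96Lk}-\E\omega .
\end{equation}
On $\T^{\rm p}$, we may fit $X$ optimally and put the new vertex at distance zero from $a$. This gives $\Gamma^{\rm p}\ge\min_yH(y)=H^+-\omega$.

Now take a fit of $\T^{\rm m}$ with positive likelihood. Put $\nu_i=\sigma\mu_\Phi(\eta_i)$ and
\[
V=\ell(R,\Phi,\eta)-S(R)+\sum_i\log\big(1+w(\xi_i)\nu_i\big).
\]
By \eqref{eq:split}, the gain of this fit is $V-[S(X)-\ell(X,\Psi,\xi)]$. Choosing $y$ to agree in sign with $\nu$ shows that
\begin{equation}\label{eq:HV}
H^+-V\ge\sum_i\Big[\log(1+|\nu_i|)-\log\big(1+|w(\xi_i)|\,|\nu_i|\big)\Big]\ge0 .
\end{equation}
So $\Gamma^{\rm m}\le H^+$ for all data.

Apply Lemma~\ref{lem:acc}(b,c) to $X$, with $\tau=1$, and recall that $\psi_0<3/4$. For large $L$, there is an event of probability at least $1/2$ on which every $\Psi$ with $\ell(X,\Psi,\xi)\ge S(X)-1$ has all four pendant parameters at most $3/4$. Under such a fit, every pattern has probability at least $\kappa$ given either state of the new vertex, so $|w|\le1-\kappa$. Then \eqref{eq:HV} gives
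\[
H^+-V\ge\frac\kappa2\sum_i|\nu_i|\ge\frac\kappa2V,
\]
and hence $V\le H^+-\kappa H^+/3$. Every other fit has gain at most $H^+-1$. By Step 1, on this event $\Gamma^{\rm m}\le H^+-\kappa/(48Lk)$. Taking expectations proves \eqref{eq:inside}.

\medskip\noindent\emph{Step 3: we have}
\begin{equation}\label{eq:outside}
q(1)\ge256^{-L}\,\E\omega .
\end{equation}
Under $\Q_1$, the leaves $a,b$ carry the same sequence $y$, and the leaves $c,d$ carry the same sequence $z$. Every pair $(y,z)$ has probability at least $16^{-L}$, since $(1-\psi_0)/2>1/8$. The likelihood on $X$ is at most that of the two sequences at $a$ and $c$, so $X$ has an optimal fit with all pendant parameters equal to $1$. It follows that $S(X)\ge-2L\log2$ and $\Gamma^{\rm m}\ge H(z)$.

Take any fit of $\T^{\rm p}$. Let $Z$ be its likelihood divided by $e^{S(X)+S(R)}$, and let $p\le1/2$ be its probability of a change between $a$ and the new vertex. We bound $Z$ in two ways.

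First, the sequence at $a$ has conditional probability at most $(1-p)^L$ given all the other sequences. Deleting $a$ and $d$ leaves a tree in which $b$, $c$ and $R$ meet at a vertex. Any likelihood for $(y,z,\eta)$ on that tree is also attained by the full data on $\T^{\rm m}$, with the four pendant parameters of $X$ equal to $1$. Hence
\begin{equation}\label{eq:Z1}
Z\le(1-p)\,e^{\Gamma^{\rm m}}.
\end{equation}
In particular, $D\ge0$ almost surely under $\Q_1$.

Second, sum over the sequence $y'$ at the new vertex. Given $y'$, the data on $R$ are independent of the data on $X$ and have probability at most $e^{S(R)+H(y')}$. The term $y'=y$ contributes at most $e^{H(y)}$ to $Z$. The probability that $y'$ differs from the sequence at $a$ is at most $Lp$. Since $e^{H}\le2^L$ and $e^{-S(X)}\le4^L$,
\begin{equation}\label{eq:Z2}
Z\le e^{H(y)}+Lp\,8^L .
\end{equation}

Given $\eta$, with probability at least $16^{-L}$ the sequence $y$ minimizes $H$ and $z$ maximizes it. In that case $2^L\ge e^{\Gamma^{\rm m}}\ge e^{H(y)}+\omega$. Put $p_0=\omega/(2L\,8^L)$. If $p\le p_0$, then \eqref{eq:Z2} gives $Z\le e^{\Gamma^{\rm m}}-\omega/2\le(1-p_0)e^{\Gamma^{\rm m}}$. If $p>p_0$, then \eqref{eq:Z1} gives the same bound. Thus $D\ge p_0\ge16^{-L}\omega$, and \eqref{eq:outside} follows.

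\medskip\noindent\emph{Step 4: extrapolation.}
The interval $I$ has positive length $|I|$, because $g>2f$. Let $q^*=\max_I|q|$. By the extremal property of Chebyshev polynomials \cite{Riv}, a polynomial of degree at most $4L$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^{4L}$ at any real $x$ with $|x|\ge1$. Rescaling gives $|q(1)|\le(4/|I|)^{4L}q^*$. With \eqref{eq:inside} and \eqref{eq:outside}, we obtain
\[
\frac\kappa{96Lk}\le\Big(1+256^L(4/|I|)^{4L}\Big)q^* .
\]
So $q^*\ge e^{-C_1L}/k$, where $C_1$ depends only on $f$ and $g$.

Choose $\psi\in I$ with $|q(\psi)|=q^*$. The two model trees have the same marginals on $X$ and on $R$. By Lemmas~\ref{lem:join}(b) and~\ref{lem:mag}(b), under either of them
\[
|\E D-q(\psi)|\le2L^{3/2}(2\psi_0^2)^{k/2},
\]
provided $L(2\psi_0^2)^k\le1$. Since $2\psi_0^2<1$, we can take $k=\lceil C_2L\rceil$, with $C_2$ large, so that this proviso holds and the right side is less than $q^*$. Then $\E D$ has the sign of $q(\psi)$ under both model trees. If the sign is positive, take $\T^{\rm p}$ as the true topology. If it is negative, take $\T^{\rm m}$.
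\end{proof}

\subsection*{Partitioned ML with equal branch lengths}

We use the following consequence of the Paley--Zygmund inequality. If $z\in\mathbb{R}^L$ is fixed and the signs $\varepsilon_i$ are independent and uniform, then
\begin{equation}\label{eq:PZ}
\P\Big[\sum_i\varepsilon_iz_i\ge\tfrac12\|z\|_2\Big]\ge\frac3{32}.
\end{equation}
Indeed, the sum is symmetric, with second moment $\|z\|_2^2$ and fourth moment at most $3\|z\|_2^4$.

\begin{proof}[Proof of Claim~\ref{cl:poly}]
Throughout, $\lambda$ is fixed, $L$ is large, and implied constants may depend on $\lambda$. Write $\phi=e^{-2\lambda}=2^{-\beta}$, so that $\beta=2\lambda/\log2>210$. Set
\[
h_0=\Big\lfloor\frac{\log_2L}{4\beta}\Big\rfloor,\qquad
j=\Big\lceil\frac{30h_0}{\beta-90}\Big\rceil,\qquad
h=h_0-2j,\qquad k=h_0+3j,
\]
and
\[
N=2^k,\qquad\alpha=\phi^h,\qquad\delta=\phi^j .
\]
Then $h\ge j\ge3$ and $\beta j\ge30k$. From $\phi^{-4h_0}\le L<\phi^{-4h_0-4}$ we get $L=N^{O(1)}$ and
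\begin{equation}\label{eq:scales}
\alpha\le\delta\le N^{-30},\qquad
\sqrt L\,\alpha^2\ge\delta^{-4},\qquad
\sqrt L\,\alpha\,\phi^k=O(\delta).
\end{equation}
The tree $X$ has at most $N$ leaves, so $n\le2N$. Since $k\le\beta h_0/(\beta-90)+3$, we have $L\ge2^{4\beta h_0}\ge(n/16)^{4\beta-360}$, as required.

Let $D=S(\T^*)-S(\T^0)$. Until the last step we work under the law $\Q$ that makes the data on $X$ and on $R$ independent. Let $u_1,u_2$ be the magnetizations of $B_1,B_2$ under the true parameters; by Lemma~\ref{lem:mag}(a), they are bounded by $2^h\alpha$. Define
\[
w_0=\phi(u_1+u_2),\qquad \bar w=\phi(u_1-u_2),\qquad w_t=w_0+t\bar w .
\]
Only the values $t=0$ and $t=t_0:=N^{-6}$ will be used. We say that a function $w$ is \emph{close} to $w_t$ if $\|w-w_t\|_\infty\le N^3\delta\alpha$. We call a fit of $X$ \emph{accurate} if each of its parameters is within a factor $e^\delta$ of the true one.

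\medskip\noindent\emph{Step 1: magnetizations on the two stems.}
We show that every accurate fit has the following properties.
\begin{enumerate}
\item[(i)] If $w$ is the magnetization at any point of the stem of $B_3$, then $w/s$ is close to $w_0$ for some $s\in(0,1]$.
\item[(ii)] For each $t\in\{0,t_0\}$, some point of the stem of $B_1$ has a magnetization $w$ such that $\sqrt{1-t^2}\,w$ is close to $w_t$.
\end{enumerate}
Mark fitted quantities with a hat, and let $\hat\phi_1,\hat\phi_2,\hat\phi_3$ be the stem parameters. Let $e_i$ be the largest sup-norm difference between the fitted and true magnetizations of a subtree of height $i$ in $B_1$ or $B_2$. All messages lie in $[-1/4,1/4]$, where $\oplus$ is $1.2$-Lipschitz in each argument. Therefore $e_0=0$ and
\[
e_{i+1}\le2.4\big(1.1\,\phi\,e_i+2\delta\phi(2\phi)^i\big).
\]
By induction, $e_i\le4\delta(4\phi)^i$, so $e_h\le N^2\delta\alpha$. By Lemma~\ref{lem:mag}(a), the fitted magnetization of $B_3$ satisfies $\|\hat u_3\|_\infty\le(2e^\delta\phi)^{h+j}=O(N\delta\alpha)$. Also, for arguments of size $O(N\alpha)$, replacing $\oplus$ by $+$ causes an error of $O(N^3\alpha^3)=O(\delta\alpha)$.

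For (i), let $s$ be the parameter between the point and $o$, so that $s\ge\hat\phi_3\ge\phi^2/2$. Then
\[
w=\big[s(\hat\phi_1\hat u_1\oplus\hat\phi_2\hat u_2)\big]\oplus\big[\hat\phi_3\hat u_3/s\big]=s\,w_0+O(N^2\delta\alpha).
\]
For (ii), take the point whose parameter to $o$ is $s=\sqrt{(1-t)/(1+t)}$, which exists because $s\ge\hat\phi_1$. Then
\[
w=\big[\hat\phi_1\hat u_1/s\big]\oplus\big[s(\hat\phi_2\hat u_2\oplus\hat\phi_3\hat u_3)\big]=\frac{w_t}{\sqrt{1-t^2}}+O(N^2\delta\alpha).
\]
Both statements follow for large $N$.

\medskip\noindent\emph{Step 2: a typical event.}
Let $\W$ consist of $w_0$, $w_{t_0}$ and the following functions:
\begin{itemize}
\item the magnetization $w$ in \eqref{eq:split}, for every grid fit of $\T^0$ or $\T^*$;
\item the function $w/s$ from (i), for every grid fit of $\T^0$ that induces an accurate fit of $X$;
\item the two functions $\sqrt{1-t^2}\,w$ from (ii), for every accurate grid fit of $X$.
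\end{itemize}
This is a deterministic family of $L^{O(N)}$ odd functions with values in $[-1,1]$. Let $\G$ be the event that the following five statements hold.
\begin{enumerate}
\item[(G1)] Let $w$ be a member of $\W$ or a difference of two members, and let $\Phi$ be a grid fit of $R$. Then the vector $x_i=w(\xi_i)\mu_\Phi(\eta_i)$ satisfies $|\sum_ix_i|\le N\|x\|_2$.
\item[(G2)] For every grid fit $\Phi$ of $R$ and each choice of sign, at least $L/N^2$ sites satisfy $\mu_\Phi\ge\|\mu_\Phi\|_\infty/N$, $u_1\ge\alpha$ and $\pm u_2\ge0$.
\item[(G3)] Every fit of $X$ with log-likelihood at least $S(X)-2N^2$ is accurate.
\item[(G4)] For every vertex $v$ of height greater than $h$ on the leftmost path of $R$, and every grid fit below $v$, the messages into $v$ satisfy $\sum_ix_i'x_i''\le N^2L\alpha^2\|\mu_v\|_\infty^2$.
\item[(G5)] For the vertex $v$ of height $h$ on that path, every optimal grid fit below $v$ has $\|\mu_v\|_\infty\ge\alpha/2$.
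\end{enumerate}
We claim that $\Q(\G^c)\le e^{-N}$. Each union bound below has $L^{O(N)}=e^{O(N\log N)}$ terms, so it suffices to bound each term by $2e^{-N^2/2}$.

For (G1), the law $\Q$ is invariant under replacing any one $\xi_i$ by $-\xi_i$. The $x_i$ therefore have independent uniform signs given their absolute values, and Hoeffding's inequality applies.

For (G2), Lemma~\ref{lem:join}(a) shows that the joint law of the patterns on $B_1$ and $B_2$ is at least half the product of its marginals. By Lemma~\ref{lem:mag}(a), each site qualifies with probability at least $2^{-k-1}2^{-h-1}/4\ge2/N^2$. The Chernoff bound gives a failure probability of at most $e^{-L/(4N^2)}$.

For (G3), use Lemma~\ref{lem:acc}(b) with $\tau=N^2$. The fits in question have $\Delta\le5N/\sqrt L\le5N\delta^4\alpha^2$. All true correlations in $X$ are at least $\phi^{2(h+j)}=\delta^2\alpha^2$, so Lemma~\ref{lem:acc}(c) applies with $\epsilon=5N\delta^2\le\delta/3$.

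For (G4), the true messages into $v$ are bounded by $(2\phi)^h$. Since the fitted messages are odd, Lemma~\ref{lem:join}(a) gives $\E[x'x'']\le4^h\alpha^2\|x'\|_\infty\|x''\|_\infty$. By Hoeffding's inequality, except with probability $e^{-N^2/2}$,
\[
\sum_ix_i'x_i''\le\big(4^hL\alpha^2+N\sqrt L\big)\|x'\|_\infty\|x''\|_\infty .
\]
The factor in parentheses is at most $N^2L\alpha^2$ by \eqref{eq:scales}. Evaluating at the all-plus pattern shows that both norms are at most $\|\mu_v\|_\infty$.

For (G5), Lemma~\ref{lem:acc}(a,b) with $\tau=N^2$ shows that an optimal grid fit has $\Delta\le5N/\sqrt L\le\alpha^2/2$. Two leaves on opposite sides of $v$ have true correlation $\alpha^2$, and hence fitted correlation at least $\alpha^2/2$. Some path product from $v$ is then at least $\alpha/2$, and Lemma~\ref{lem:mag}(a) applies.

\medskip\noindent\emph{Step 3: the gain from the link.}
Let $M$ be the largest log-likelihood of a grid fit of $R$. For a function $w$, a number $\sigma\in[0,1]$ and a grid fit $\Phi$ of $R$, put
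\[
x_i=\sigma w(\xi_i)\mu_\Phi(\eta_i),\qquad
J(w;\sigma,\Phi)=\ell(R,\Phi,\eta)-M+\sum_i\log(1+x_i).
\]
Let $F(w)=\max_{\sigma,\Phi}J(w;\sigma,\Phi)$. Then $F(w)\ge0$, and $F(sw)\le F(w)$ for $s\in[0,1]$. We have $\log(1+x)\le x-x^2/4$ on $[-1,1]$. So on $\G$, for $w\in\W$,
\begin{equation}\label{eq:local}
J(w;\sigma,\Phi)\le N\|x\|_2-\tfrac14\|x\|_2^2\le N^2 .
\end{equation}
In particular, $\|x\|_2\le4N$ at a maximizer.

Put $\rho=\sigma\alpha\sqrt L\,\|\mu_\Phi\|_\infty$. Suppose that $w=\bar w$, or that $w$ is close to $w_0$ or $w_{t_0}$. Then $\|w\|_\infty\le N\alpha\le1/2$. Moreover, $w\ge\phi\alpha/2\ge\alpha/N$ at the sites in (G2), where we take the minus sign for $\bar w$ and the plus sign otherwise. Hence, on $\G$,
\begin{equation}\label{eq:norm}
\rho/N^3\le\|x\|_2\le N\rho .
\end{equation}

Next we show that, on $\G$, for $t\in\{0,t_0\}$,
\begin{equation}\label{eq:stable}
|F(w)-F(w_t)|=O(N^8\delta)\quad\text{for all $w\in\W$ close to $w_t$.}
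\end{equation}
Take a maximizer $(\sigma,\Phi)$ for either of the two functions, with vector $x$. Let $\tilde x$ be the vector for the other function at the same $(\sigma,\Phi)$. By \eqref{eq:local} and \eqref{eq:norm}, $\rho\le4N^4$, so $\|x-\tilde x\|_2\le N^3\delta\rho\le4N^7\delta$. On $[-1/2,1/2]$, the derivative of $\log(1+x)-x$ is at most $2|x|$ in absolute value. Using (G1) for the linear term, the two values of $J$ differ by at most
\[
\big(N+2\|x\|_2+2\|\tilde x\|_2\big)\|x-\tilde x\|_2=O(N^8\delta).
\]
This proves \eqref{eq:stable}.

\medskip\noindent\emph{Step 4: comparison of the scores.}
Assume that $\G$ holds. All losses from rounding in Lemma~\ref{lem:acc}(a) are at most $8N/L\le\delta$. By \eqref{eq:split} and \eqref{eq:local}, both $S(\T^0)$ and $S(\T^*)$ exceed $S(X)+M$ by an amount in $[0,N^2+\delta]$. Thus $|D|\le2N^2$ on $\G$.

The same bounds show that an optimal grid fit of $\T^0$ induces a fit of $X$ with log-likelihood at least $S(X)-N^2-\delta$. This fit is accurate by (G3). Using (i), the inequality $F(w)\le F(w/s)$, and \eqref{eq:stable}, we get
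\[
S(\T^0)\le S(X)+M+F(w_0)+O(N^8\delta).
\]
For $\T^*$, take an optimal grid fit of $X$, which is also accurate, and graft $R$ at either of the points in (ii). Using $F(w)\ge F(\sqrt{1-t^2}\,w)$ and \eqref{eq:stable}, we get
\[
S(\T^*)\ge S(X)+M+\max\{F(w_0),F(w_{t_0})\}-O(N^8\delta).
\]
Since $\delta\le N^{-30}$, it follows that
\begin{equation}\label{eq:D}
D\ge\max\{0,\,F(w_{t_0})-F(w_0)\}-O(N^{-22})\qquad\text{on }\G .
\end{equation}

\medskip\noindent\emph{Step 5: $F(w_0)\ge N^{-10}$ with probability at least $1/12$.}
Statements (G4) and (G5) concern only $\eta$; suppose that they hold. Use Lemma~\ref{lem:lift} with $A=\mathbb{G}$. Follow the leftmost path down from the root of $R$, and stop at the first vertex $v$ that has height $h$ or has $\gamma_v>N^{-10}$. In either case
\[
\alpha\sqrt L\,\|\mu_v\|_\infty\ge N^{-6}.
\]
At height $h$ this follows from (G5) and \eqref{eq:scales}. At greater heights it follows from (G4) and Lemma~\ref{lem:lift}(a).

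Lifting multiplies $\mu_v$ by at least $(1-L^{-2})^k\ge1/2$, and gives a grid fit $\Phi$ with $\ell(R,\Phi,\eta)\ge M-kN^{-10}$. Choose $\sigma\le1$ so that $\rho=N^{-6}/2$. The pair $(\sigma,\Phi)$ depends only on $\eta$; define it arbitrarily when (G4) or (G5) fails.

Let $x$ be the vector for $w_0$ at this pair. By the symmetry $\xi_i\mapsto-\xi_i$ and \eqref{eq:PZ}, we have $\sum_ix_i\ge\|x\|_2/2$ with probability at least $3/32$. If $\G$ holds too, then $N^{-9}/2\le\|x\|_2\le N^{-5}/2$ by \eqref{eq:norm}. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we then have
\[
F(w_0)\ge\tfrac14\|x\|_2-kN^{-10}\ge\tfrac18N^{-9}-kN^{-10}\ge N^{-10}.
\]
This occurs with probability at least $3/32-e^{-N}\ge1/12$.

\medskip\noindent\emph{Step 6: the advantage of $\T^*$.}
Identify $B_1$ with $B_2$. Let $\mathcal{F}$ be the $\sigma$-field generated by $\eta$, the data on $B_3$, and the unordered pair of patterns on $B_1$ and $B_2$ at each site. Exchanging these two patterns at one site preserves $\Q$, fixes $w_0$ and changes the sign of $\bar w$. So $F(w_0)$ is $\mathcal{F}$-measurable, and we can choose an $\mathcal{F}$-measurable maximizer $(\sigma,\Phi)$. Let $x$ and $\bar x$ be the vectors for $w_0$ and $\bar w$ at this maximizer, and put $z_i=\bar x_i/(1+x_i)$. Then
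\[
F(w_{t_0})-F(w_0)\ge\sum_i\log(1+t_0z_i).
\]
Given $\mathcal{F}$, the $z_i$ have fixed absolute values and independent uniform signs. By Step 5 and \eqref{eq:PZ}, the three events
\[
\G,\qquad F(w_0)\ge N^{-10},\qquad\sum_iz_i\ge\tfrac12\|z\|_2
\]
hold together with probability at least $1/128-e^{-N}\ge1/200$.

Suppose that they do. By \eqref{eq:local}, $N^{-11}\le\|x\|_2\le4N$. Applying \eqref{eq:norm} to $w_0$ gives $N^{-12}\le\rho\le4N^4$. Applying it to $\bar w$, and using $|x_i|\le1/2$, gives $N^{-15}/2\le\|z\|_2\le8N^5$. Hence $t_0\|z\|_2\le1/4$, and
\[
F(w_{t_0})-F(w_0)\ge\tfrac12t_0\|z\|_2-t_0^2\|z\|_2^2\ge\tfrac14t_0\|z\|_2\ge\tfrac18N^{-21}.
\]
We always have $|D|\le L=N^{O(1)}$. So \eqref{eq:D} and the bound $\Q(\G^c)\le e^{-N}$ yield
\[
\E_\Q D\ge\frac{N^{-21}}{1600}-O(N^{-22}),\qquad\E_\Q D^2=O(N^4).
\]

\medskip\noindent\emph{Step 7: return to the true law.}
By (i), the true magnetization of $X$ at the grafting point is bounded by $N\alpha$. By Lemma~\ref{lem:mag}(b), the true magnetization of $R$ has second moment at most $N\phi^{2k}$. Therefore Lemma~\ref{lem:join}(b) applies with
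\[
\epsilon\le N^{3/2}\sqrt L\,\alpha\phi^k=O(N^{3/2}\delta).
\]
The true expectation of $D$ differs from $\E_\Q D$ by $O(N^{7/2}\delta)=O(N^{-26})$. It is thus positive for large $L$.
\end{proof}

\subsection*{The upper bound}

The argument is close to the proof of the polynomial bound in \cite{RSly}. We allow continuous branch lengths and keep track of the exponent.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each internal edge of $\T^0$, choose in each of the four adjacent subtrees a leaf that is nearest in number of edges, breaking ties by label. By \cite{ESSW}, $\T^0$ is the only binary tree that agrees with $\T^0$ on all these representative quartets. Two leaves of such a quartet are at most $2\log_2n+3$ edges apart.

Let $\T\ne\T^0$, and let $ab|cd$ be a representative quartet that $\T$ resolves differently. The true correlations and those of any fit $\Phi$ of $\T$ satisfy
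\begin{align*}
r_0(a,c)\,r_0(b,d)&\le e^{-4f}\,r_0(a,b)\,r_0(c,d),\\
r_\Phi(a,c)\,r_\Phi(b,d)&\ge r_\Phi(a,b)\,r_\Phi(c,d).
\end{align*}
So one of the four fitted correlations has relative error at least $\tanh f$, and
\[
\Delta(\Phi)\ge\Delta_0:=e^{-6g}\,n^{-4g/\log2}\tanh f .
\]
If $C$ is large, the assumption on $L$ gives $L\ge n$ and $L\Delta_0^2/4>16n\log L$. Since $S(\T^0)\ge\ell_0$, Lemma~\ref{lem:acc}(b) shows that, with probability at least $1-e^{-\tau}$,
\[
S(\T)-S(\T^0)<-4n\log L+2\tau .
\]
Integrating this tail bound gives $\E S(\T)-\E S(\T^0)\le2-4n\log L<0$, which proves consistency. For a single locus, take $\tau=2n\log n$ and a union bound over the at most $n^n$ topologies.
\end{proof}

\subsection*{Extension to the MSC}

We use the continuity argument of \cite{RNW}. Fix $L$ and a model tree from Claim~\ref{cl:ks} or~\ref{cl:poly}. Root it on any edge and regard it as a species tree, with branch lengths in expected substitutions per site and the same population parameter $\theta$ on every branch. Pairs of lineages coalesce at rate $2/\theta$. As $\theta\to0$, the unrooted gene tree, with its branch lengths, converges in probability to the model tree. The law of a locus therefore converges to its CFN law. There are finitely many possible loci, so the expected scores converge too. The strict inequality between them persists for all small $\theta>0$, and partitioned ML remains positively misleading.

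\end{document}
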